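# The Exact Exchange Rate Between Quantizers in Compressive Learning with Noisy Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Gaussian random projections, quantized by $Q$, are needed to do whatever can be done with $k$ projections quantized by $Q'$. We answer this when the projections carry Gaussian noise of any fixed variance $\sigma^2>0$ and the algorithm sees the projection matrix. For algorithms that read a fixed number $n$ of unit vectors and have a fixed finite set of outputs, the answer is $(\kappa_n+o(1))k$ as $k\to\infty$. Here $\kappa_n$ is the largest ratio of two explicit Fisher information forms. The result is uniform over the dimension, the data and the algorithm, and $\kappa_n$ cannot be lowered. For risks with unlimited training data the rate is $\kappa_1$, which depends on each quantizer through two functions of one variable. The distortion fixes only their value at zero. For these risks, the sign is universally optimal among one-bit threshold quantizers, while with three or more levels and small noise no threshold quantizer is. The comparison is information-theoretic and asymptotic in $k$.

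## 1 Introduction

In quantized compressive learning, data are projected onto $k$ random directions and each projection is rounded to a few bits. Li and Li [1] bounded the resulting generalization error of nearest neighbor (NN) classification, linear classification and least squares. Their guiding question was which properties of a quantizer govern learning. Their bounds point to the debiased variance [2] for classification and to the distortion for regression, and they recommend the Lloyd-Max quantizer for both linear models. Other particular tasks are studied in [3, 4], and without quantization in [5].

Upper bounds for particular algorithms cannot certify that one quantizer is better than another. That requires a comparison of experiments [6, 7] which is uniform in the dimension. Existing comparisons do not provide one. Local asymptotic theory [8] compares Fisher informations for a parameter of fixed dimension. The large-sample theorem of Mu et al. [9] concerns two hypotheses. Channel universality in low-rank estimation [10] relies on each observation being vanishingly informative. The closest results are the formulas for generalized linear models of Barbier et al. [11] and their extension [12]. They give mutual information up to $o(k)$, under assumptions on the prior. A class label carries only $O(1)$ bits and is invisible at that accuracy.

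**Contributions.** For noisy projections, we find the exact rate at which one quantizer can replace another, for all algorithms with a fixed number of input points and outputs (Theorem 1). Nothing is assumed about the dimension or about the distribution of the unit-norm data. In particular, the theorem covers data for which performance jumps abruptly with $k$, as in all-or-nothing transitions [13]. We deduce comparisons of generalization error (Corollaries 1 and 2) and consequences for quantizer design (Theorem 2).

The main step is a structure result for the posterior. After a weak perturbation, a posterior caught in a transition is, in the limit, a mixture of exactly two nested states with an explicit distribution of weights.

Several tools are borrowed. Gaussian side channels are standard in Bayesian inference [11, 14], and we use the calculus of stochastic localization [15]. Our tilting argument is inspired by Panchenko's invariance principle [16]. Lemma A2 is in the spirit of conditional central limit theorems for projections [17].

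## 2 Preliminaries

**Problem setting.** A dataset is a matrix $X\in\mathbb R^{n\times d}$ with unit rows. An $M$-level quantizer, $2\le M<\infty$, has borders $t_1<\dots<t_{M-1}$ and reports the interval containing its input. We also allow $Q=\mathrm{id}$, meaning full precision. Fix $\sigma>0$. The **$Q$-sketch of size $k$** is
$$\big(R,\;Q(XR+\sigma\Xi)\big),$$
where $R\in\mathbb R^{d\times k}$ and $\Xi\in\mathbb R^{n\times k}$ have independent $N(0,1)$ entries. One column of the sketch is a *$Q$-measurement*.

The model of [1] has $\sigma=0$. Our noise can be read as a Gaussian dither. It also arises, up to scaling, from noiseless projections of data with an independent isotropic component whose dimension tends to infinity.

**Definition 1.** *(States) Let $\Theta$ be the set of pairs $\theta=(A,G)$, where $A$ has $n$ columns in $\ell^2$ and $G$ is a symmetric $n\times n$ matrix with unit diagonal and $G\succeq A^TA$. Under $P_\theta$, the sequence $r$ has i.i.d. $N(0,1)$ entries and*
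$$z\mid r\sim N(A^Tr,\Sigma_\theta),\qquad \Sigma_\theta=G+\sigma^2I-A^TA .$$
*The law of $(r,Q(z))$ is denoted by $P_\theta^Q$.*

The set $\Theta$ is bounded and convex in a Hilbert space, with the Frobenius norm. A dataset corresponds to $\theta=(X^T,XX^T)$. A general state describes a partly known dataset: $A$ is the known part, and the remainder acts as noise.

**Definition 2.** *(Exchange rate) Let $h=(\dot A,\dot G)$, with $\dot G$ symmetric and zero on the diagonal. Let $\ell_h$ be the score of $P_\theta$ in direction $h$. Define*
$$I_Q(\theta;h)=E_\theta\big[E_\theta[\ell_h\mid r,Q(z)]^2\big],\qquad \kappa_n(Q'\to Q)=\sup_{\theta\in\Theta,\ h\ne0}\frac{I_{Q'}(\theta;h)}{I_Q(\theta;h)}. \tag{1}$$

By rotation invariance one may take $A,\dot A\in\mathbb R^{2n\times n}$, so (1) is a finite-dimensional problem. We check in Appendix A.1 that $0<\kappa_n<\infty$.

## 3 Quantized Compressive Learning with Arbitrary Algorithms

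A *rule* is a possibly randomized function of a sketch.

**Theorem 1.** *Fix $n$, $\sigma>0$, $Q$ and $Q'$, and write $\kappa_n=\kappa_n(Q'\to Q)$.*

*(i) Let $\kappa>\kappa_n$, $L\in\mathbb N$ and $\epsilon>0$. There is $k_0=k_0(n,\sigma,Q,Q',\kappa,L,\epsilon)$ such that the following holds for all $k\ge k_0$ and all $d$. For every rule $\mathcal A'$ from $Q'$-sketches of size $k$ to $\{1,\dots,L\}$, there is a rule $\mathcal A$ on $Q$-sketches of size $\lfloor\kappa k\rfloor$ with*
$$\sup_X\ \mathrm{TV}\big(\mathrm{Law}_X(\mathcal A),\mathrm{Law}_X(\mathcal A')\big)\le\epsilon .$$

*(ii) Let $0<\kappa<\kappa_n$. There is $\epsilon_0>0$ such that, for every large $k$, some distribution of a dataset $X$ and a binary label $Y$, in some dimension, has the following property. The Bayes error from the $Q$-sketch of size $\lfloor\kappa k\rfloor$ exceeds that from the $Q'$-sketch of size $k$ by at least $\epsilon_0$.*

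**Remark.** The threshold $k_0$ comes from compactness and is not explicit. The rule $\mathcal A$ need not be efficient.

The proof replaces $Q'$-measurements by $Q$-measurements one at a time. Usually the posterior acts like a single state, and the value of a measurement is a Fisher form. The exceptional steps have frequency $O(1/k)$, but they may reveal the whole label. There the posterior has two nested states. The total value of such steps is a Kullback-Leibler (KL) divergence, which for nested states is an integral of the same Fisher form.

**Corollary 1.** *(Finite training samples) Under the conditions of Theorem 1(i), suppose a learner predicts one of $L$ labels from the $Q'$-sketch of $n-1$ labeled points and one test point. Then a single learner on $Q$-sketches of size $\lfloor\kappa k\rfloor$ has generalization error within $\epsilon$ of it on every data distribution.*

With unlimited training data, only one point enters each prediction, and the rate is $\kappa_1$. Let $\mathcal R_Q(k)$ be the smallest risk of predicting $y$ from the $Q$-sketch of size $k$ of $x$.

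**Corollary 2.** *(Unlimited training data) Let $\sigma>0$, $\kappa>\kappa_1(Q'\to Q)$ and $\epsilon>0$. Consider the $(0,1)$-loss with a fixed number of classes, or the squared loss with $|y|\le1$. For all large $k$, all $d$ and all distributions of $(x,y)$ with $\|x\|=1$,*
$$\mathcal R_Q(\lfloor\kappa k\rfloor)\le\mathcal R_{Q'}(k)+\epsilon .$$
*For quantizers with finitely many levels and binary labels, the same holds for the large-sample risk of the quantized 1-NN classifier with uniform tie-breaking.*

## 4 Choice of $Q$

Let $\phi$ and $\Phi$ be the standard normal density and CDF, and put $\bar\sigma^2=1+\sigma^2$. Let $p_o(\mu,s)$ be the probability that $Q$ maps an $N(\mu,s^2)$ variable to the output $o$. For $Q=\mathrm{id}$, read densities and integrals. For $q\in[0,1]$, set
$$J^\perp_Q(q)=E\sum_o\frac{(\partial_\mu p_o)^2}{p_o},\qquad J^\parallel_Q(q)=E\sum_o\frac{\big(V\partial_\mu p_o-\frac{\sqrt q}{s}\partial_sp_o\big)^2}{p_o},$$
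evaluated at $\mu=\sqrt q\,V$ and $s^2=\bar\sigma^2-q$, with $V\sim N(0,1)$. The function $J_Q^\perp$ also appears in the state evolution of [11].

**Proposition 1.** *For $\sigma>0$,*
$$\kappa_1(Q'\to Q)=\sup_{0\le q\le1}\max\left\{\frac{J^\perp_{Q'}(q)}{J^\perp_Q(q)},\ \frac{J^\parallel_{Q'}(q)}{J^\parallel_Q(q)}\right\}.$$
*Moreover $J_Q^\perp(0)=J_Q^\parallel(0)=(\bar\sigma^2-D_Q)/\bar\sigma^4$, where $D_Q$ is the distortion for $N(0,\bar\sigma^2)$ with centroid reconstruction.*

Both criteria of [1] thus correspond to single entries of the form (1). The distortion is the entry at $n=1$, $A=0$. At $n=2$, $A=0$, the entry in the direction of $G_{12}$ is the Fisher information about the cosine [3]. Its reciprocal is the Cramér-Rao bound for the debiased variance.

Call $Q$ *universally optimal* in a class if $\kappa_1(Q'\to Q)\le1$ for every $Q'$ in that class.

**Theorem 2.** *(i) For every $\sigma>0$, the sign is universally optimal among two-level quantizers.*

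*(ii) Let $M\ge3$. For all sufficiently small $\sigma>0$, no $M$-level quantizer is universally optimal among $M$-level quantizers. In particular, $\kappa_1(Q'\to Q)>1$ when $Q$ is the Lloyd-Max quantizer and $Q'$ is obtained by halving its borders.*

*(iii) For every $\sigma>0$, we have $\frac\pi2\le\kappa_1(\mathrm{id}\to\mathrm{sign})\le\frac\pi2+\frac\pi\sigma$. The order $1/\sigma$ is exact as $\sigma\to0$.*

So, for the risks in Corollary 2 and large $k$, any rate above $\pi/2+\pi/\sigma$ sign bits per real-valued projection suffices on every distribution.

## 5 Concluding Remarks

For noisy projections and many measurements, the Fisher form on $\Theta$ determines exactly when one quantizer can replace another. Lloyd-Max quantization maximizes this form at the state where nothing is known about the point, and it can lose at other states. We leave open the case $\sigma=0$ for arbitrary data, an explicit $k_0$, and Theorem 1 with $n$ growing with $k$.

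## A Proofs of Theorems

### A.1 Technical Lemmas

Fix a finite label set $\mathcal Y$ and a smooth convex function $g$ on $\mathbb R^{\mathcal Y}$. Constants $C$ may depend on $n,\sigma,Q,Q',\mathcal Y,g$, but never on $d$ or on the prior. Unmarked norms $|\cdot|$ are Hilbert-Schmidt norms. Write $\mu(f)=\int f\,d\mu$.

For a probability $\pi$ on $\Theta\times\mathcal Y$, let $p$ be the law of the label and let $m=\pi(\theta)$. A tilde denotes centering under $\pi$, with $\tilde Y_y=\mathbb 1\{Y=y\}-p_y$. Put
$$c=|\pi(\tilde\theta\otimes\tilde\theta)|,\qquad v=\pi(\tilde Y\otimes\tilde\theta),\qquad S=\pi(\tilde Y\otimes\tilde\theta\otimes\tilde\theta).$$
Every linear functional of $\theta$ of norm at most one has variance at most $c$. Hence $|v|^2\le Cc$.

If $p'$ is the posterior law of $Y$ after one $Q$-measurement, set
$$\mathcal L_Q(\pi)=Eg(p')-g(p),\qquad \mathcal F_Q(\pi)=\tfrac12\sum_{y,y'}\partial_{yy'}g(p)\,I_Q(m;v_y,v_{y'}),$$
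using the bilinear form associated with $I_Q$. Diagonalizing the Hessian of $g$ gives $\mathcal F_{Q'}\le\kappa_n\mathcal F_Q$.

The *overlap* of $\theta=(A,G)$ with $\theta_0=(A_0,G_0)$ is $\rho(\theta_0,\theta)=(A_0^TA,G)\in[-1,1]^{2n^2}$. Each coordinate is a linear functional of $\theta$ of norm at most one. Define
$$e_\eta(\pi)=\pi^{\otimes2}\{\|\rho(\theta_0,\theta)-\rho(\theta_0,m)\|_\infty>\eta\}.$$

Let $t$ be a border of $Q$ (take $t=0$ for $\mathrm{id}$), and put $s_i=\mathbb 1\{z_i>t\}$. Gaussian integration by parts gives
$$E_\theta[s_ir]=\alpha A_i,\qquad E_\theta[s_is_l]=\Upsilon(G_{il})\quad(i\ne l). \tag{2}$$
Here $A_i$ is the $i$-th column of $A$, $\alpha>0$ is a constant, and $\Upsilon$ is smooth on $[-1,1]$. Its derivative is the density of $(z_i,z_l)$ at $(t,t)$, which is positive. The Cramér-Rao inequality for these statistics gives $I_Q(\theta;h)\ge|h|^2/C$. Also $I_Q\le I_{\mathrm{id}}\le C|h|^2$, since $\Sigma_\theta\succeq\sigma^2I$. Thus $0<\kappa_n<\infty$.

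**Lemma A1.** *There is $\beta>0$ such that $\Psi(\theta)=(\beta^j\theta^{\otimes j})_{j\ge1}$ is bounded on $\Theta$ and the following holds. Take any finitely supported prior on labeled datasets, and let $\pi_j$ be the posterior after $j$ $Q$-measurements. Then every Hilbert-valued function $T(\theta,Y)$ satisfies*
$$\sum_{j\ge0}E|\pi_j(\tilde T\otimes\tilde\Psi)|^2\le C\,E|T|^2 .$$

*Proof.* By summing over coordinates, we may take $T$ scalar. Say that a Hilbert-valued function $F(\theta)$ has *cost* at most $a$ if $F(\theta)=\sum_iE_\theta U_i$, where $U_i$ is a function of $k_i$ measurements and
$$E_\theta\langle u,U_i\rangle^2\le b_i^2|u|^2\ \text{ for all }u,\theta,\qquad \sum_i\sqrt{k_i}\,b_i\le a .$$
Let $M_j=\pi_j(T)$, and let $E_j$ be expectation given the first $j$ measurements. Evaluating $U_i$ on the next $k_i$ measurements gives
$$|\mathrm{Cov}_{\pi_j}(T,E_\theta U_i)|^2=|E_j[(M_{j+k_i}-M_j)U_i]|^2\le b_i^2E_j(M_{j+k_i}-M_j)^2 .$$
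Martingale orthogonality gives $\sum_jE(M_{j+k_i}-M_j)^2\le k_iET^2$. By Minkowski's inequality, $\sum_jE|\mathrm{Cov}_{\pi_j}(T,F)|^2\le a^2ET^2$. It remains to bound the cost of $\Psi$.

By (2), $A_i$ has cost at most $1/\alpha$. For $G_{il}$ we use the antithetic telescoping of [18]. Extend $\Upsilon^{-1}$ to a $C^2$ function $f$ on $[0,1]$, and put $U_0=f(s_is_l)$. For $j\ge1$, let $B'$ and $B''$ be the averages of $s_is_l$ on the two halves of $2^j$ measurements, and put
$$U_j=f\big(\tfrac{B'+B''}2\big)-\tfrac12f(B')-\tfrac12f(B'').$$
The expectations telescope to $G_{il}$. Also $|U_j|\le C(B'-B'')^2$ has $L^2$ norm $O(2^{-j})$. So $\theta$ has cost at most some dimension-free $a$.

Take tensor products of estimators on independent blocks, and use $k_i+k_j\le2k_ik_j$. This shows that $\theta^{\otimes j}$ has cost at most $(\sqrt2a)^j$. Choose $\beta=1/(2\sqrt2a)$. Then $\Psi$ has cost at most one, and in particular it is bounded. ∎

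**Lemma A2.** *For all sufficiently small $\gamma,\eta>0$ and every $\pi$,*
$$|\mathcal L_Q-\mathcal F_Q|\le C\gamma|v|^2+C_\gamma\big(|v|^4+c^4+\eta c^2+|S|^2\big)+C_{\gamma,\eta}\,e_\eta .$$
*The same holds for $Q'$.*

*Proof.* Write $m=(A_m,G_m)$ and $\Sigma=\Sigma_m$. The vector $\omega=(r,\Sigma^{-1/2}(z-A_m^Tr))$ is standard Gaussian under $P_m$. Under $P_\theta$ it is centered Gaussian with covariance $I+\mathsf E$, where
$$\mathsf E=\begin{pmatrix}0&B\\B^T&U\end{pmatrix},\qquad B=(A-A_m)\Sigma^{-1/2},$$
$$U=\Sigma^{-1/2}\big[G-G_m-A_m^T(A-A_m)-(A-A_m)^TA_m\big]\Sigma^{-1/2}.$$
So $\mathsf E$ is a bounded linear function of $\tilde\theta$. Primes on $\mathsf E,B,U$ refer to a second state $\theta'$.

*Size of the overlaps.* Let $\Delta(\theta_0,\theta)=\|\rho(\theta_0,\theta)-\rho(\theta_0,m)\|_\infty\le2$, and let $\bar\Delta(\theta)$ be its average over $\theta_0\sim\pi$. Then
$$|U|\le C\bar\Delta(\theta),\qquad |B^TB'|\le C\big(\Delta(\theta,\theta')+\bar\Delta(\theta')\big),\qquad \pi(\bar\Delta>2\eta)\le2e_\eta/\eta .$$
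Also $\pi(|U|^2)\le Cc$ and $\pi^{\otimes2}(|B^TB'|^2)\le Cc^2$. Splitting at level $C\eta$ gives
$$\pi^{\otimes2}(|B^TB'|^3)+\pi(|U|^3)^2\le C\eta c^2+C_\eta e_\eta. \tag{3}$$
Put $\gamma_0=\sigma^2/(n+\sigma^2)$, and call $\theta$ *near* if $|U|\le\gamma_0/4$. For small $\eta$, the other states have mass at most $C_\eta e_\eta$. Since $I+U-B^TB=\Sigma^{-1/2}\Sigma_\theta\Sigma^{-1/2}\succeq\gamma_0I$, near states satisfy $\|\mathsf E\|_{op}\le1-\gamma_0/8$.

*Chaos expansion.* All $L^p$ norms below are under $P_m$. For near $\theta$, the likelihood ratio $\Lambda_\theta=dP_\theta/dP_m$ has the Wiener chaos expansion [19]
$$\Lambda_\theta=\sum_{j\ge0}H_j(\mathsf E),\qquad H_j(\mathsf E)=\frac{:\!(\omega^T\mathsf E\omega/2)^j\!:}{j!}.$$
This follows from $E_\theta e^{\langle u,\omega\rangle-|u|^2/2}=e^{u^T\mathsf Eu/2}$. The term $H_1$ is the score at $m$ in direction $\tilde\theta$. The term $H_2$ is a bounded linear function of $\tilde\theta^{\otimes2}$ with values in $L^2$. For two near states, a Gaussian integral gives
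$$\sum_jx^j\langle H_j(\mathsf E),H_j(\mathsf E')\rangle=\det(I-x\mathsf E\mathsf E')^{-1/2},\qquad 0\le x\le1 .$$
The operator $\mathsf E\mathsf E'$ has at most $2n$ nonzero eigenvalues, and its spectral radius is $\varrho\le1-\gamma_0/8$. So the coefficients of this series are dominated by those of $(1-x\varrho)^{-n}$. At $x=1$, the terms with $j\ge3$ sum to $O(\varrho^3)$.

Put $W=B'^TB$. By a cyclic permutation of factors, the nonzero eigenvalues of $\mathsf E\mathsf E'$ are those of
$$\begin{pmatrix}W&U'\\UW&W^T+UU'\end{pmatrix}.$$
Balancing the off-diagonal blocks by a diagonal conjugation gives $\varrho\le C(|W|+|U||U'|)$. Thus, for any bounded weight, the weighted integral of $\sum_{j\ge3}H_j$ over near states has squared $L^2$ norm at most a constant times (3). On the other states we use $\|\Lambda_\theta-1-H_1-H_2\|_1\le C$.

Let $D$ and $F$ be the conditional expectations of $\pi(\Lambda_\theta)$ and $\pi(\tilde Y\Lambda_\theta)$ given $(r,Q(z))$. Conditional expectation contracts $L^p$ norms, and the $L^2$ and $L^4$ norms are equivalent on each fixed chaos. We therefore have
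$$D=1+H+R_1+O_1,\qquad F=\ell+R_2+O_2,$$
where $\ell_y$ is the quantized score in direction $v_y$, and
$$\|H\|_4\le Cc,\quad\|\ell\|_4\le C|v|,\quad \|R_i\|_2^2+\|O_i\|_1\le C(\eta c^2+|S|^2)+C_\eta e_\eta. \tag{4}$$
Here $H$ comes from $\pi(H_2)$, while $\pi(\tilde YH_2)$ is included in $R_2$.

*Taylor expansion.* By Bayes' rule $p'=p+F/D$. With $\mathsf q(x)=\frac12x^T\nabla^2g(p)x$, we have $\mathcal F_Q=E_m\mathsf q(\ell)$ and $\mathcal L_Q=E_m\mathsf g$, where
$$\mathsf g=D\big[g(p+F/D)-g(p)-\nabla g(p)\cdot F/D\big].$$
Let $Z=|\ell|^4+H^4+\sum_{i=1}^2(|R_i|^2+|O_i|)$. We claim that
$$|\mathsf g-\mathsf q(\ell)|\le C\gamma|\ell|^2+C_\gamma Z .$$
Suppose first that $\ell,H,R_1,R_2,O_1,O_2$ all have size at most $\gamma$. Then $|\mathsf g-\mathsf q(F)|\le C\gamma|F|^2$ and $|\mathsf q(F)-\mathsf q(\ell)|\le\gamma|\ell|^2+C_\gamma|F-\ell|^2$, which give the claim. Otherwise $Z\ge\gamma^4$, and $|\mathsf g|+\mathsf q(\ell)\le C(|F|+|\ell|^2)\le C(1+Z)\le C_\gamma Z$. Integrate the claim and use (4). ∎

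Call $(\theta_a,\theta_b)$ *nested* if $G_a=G_b$ and $A_b^T(A_a-A_b)=0$. Write $\mathrm{KL}_Q=\mathrm{KL}(P^Q_{\theta_a}\|P^Q_{\theta_b})$. Comparison with the unquantized Gaussians gives $\mathrm{KL}_Q\le C|\theta_a-\theta_b|^2$.

**Lemma A3.** *Let $(\theta_a,\theta_b)$ be nested. Then $\mathrm{KL}_{Q'}\le\kappa_n\mathrm{KL}_Q$. Moreover, let $\pi_w=w\,\delta_{\theta_a}\otimes p_a+(1-w)\,\delta_{\theta_b}\otimes p_b$, for label laws $p_a,p_b$. Then, for either quantizer,*
$$\int_0^1\mathcal L_Q(\pi_w)\frac{dw}{w^2(1-w)}=\mathrm{KL}_Q\cdot\big[g(p_a)-g(p_b)-\nabla g(p_b)\cdot(p_a-p_b)\big]. \tag{5}$$

*Proof.* Put $\Delta=A_a-A_b$ and $\theta_u=(A_b+\sqrt u\Delta,G_b)\in\Theta$, for $0\le u\le1$. Let $W_u$ be a Brownian motion with covariance $\Delta^T\Delta$, independent of $A_b^Tr$. Let $M_u(o)$ be the probability (or density) of output $o$ when $Q$ is applied to $N(A_b^Tr+W_u,\Sigma_{\theta_u})$. This is a bounded positive martingale.

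By nestedness, $(A_b^Tr,W_u)$ has the law of $(A_b^Tr,\sqrt u\Delta^Tr)$. Itô's formula gives
$$\mathrm{KL}_Q=\sum_oE\Big[M_1\log\frac{M_1}{M_0}\Big]=\frac12\int_0^1\sum_oE\frac{|\Delta\nabla M_u|^2}{M_u}\,du=\frac12\int_0^1I_Q\big(\theta_u;(\Delta',0)\big)\,du .$$
Here $\nabla$ differentiates in the mean. The matrix $\Delta'$ has the same Gram matrix as $\Delta$, and its columns are orthogonal to those of $A_a$ and $A_b$. The same identity holds for $Q'$, so (1) gives the first claim.

For (5), put
$$b(w)=g(p_b+w(p_a-p_b))-g(p_b)-w\nabla g(p_b)\cdot(p_a-p_b).$$
Define $\chi(x)=b(w)/w$ at $x=\log\frac w{1-w}$. By convexity, $\chi$ increases from $0$ to $b(1)$. Let $\lambda$ be the log-likelihood ratio of one measurement. Bayes' rule gives
$$\mathcal L_Q(\pi_w)=w\,E_{\theta_a}[\chi(x+\lambda)-\chi(x)].$$
Now $dx=dw/(w(1-w))$ and $\int[\chi(x+\lambda)-\chi(x)]dx=\lambda b(1)$. Fubini's theorem applies because $E_{\theta_a}|\lambda|<\infty$. ∎

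Draw $(\theta_i,Y_i)_{i\ge1}$ independently from $\pi$. Their *array* consists of the matrices $A_i^TA_j$ for $i\ne j$, together with all $G_i$ and $Y_i$. Identify two measures whose arrays have the same law. Let $\mathcal P$ be the resulting space, with the topology of weak convergence of arrays.

**Lemma A4.** *The space $\mathcal P$ is compact and metrizable. The functions $c$, $\mathcal L_Q$ and $\mathcal L_{Q'}$ are continuous on it.*

*Proof.* Array laws live on a compact metrizable product space, so it suffices to prove sequential compactness. Given a sequence of measures, apply isometries so that each $\pi(AA^T)$ is diagonal with decreasing entries $\lambda_i$. As $\sum\lambda_i\le n$, truncating to the first $j$ coordinates changes $A_1^TA_2$ in mean square by $\sum_{i>j}\lambda_i^2\le n^2/j$. The set $\Theta$ is compact under coordinatewise convergence, so a subsequence of the measures converges weakly in that topology. The truncation bound shows that their arrays converge to the array of the limit.

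The quantity $c^2=\pi^{\otimes2}(\langle\tilde\theta_1,\tilde\theta_2\rangle^2)$ is the expectation of a polynomial in the array, as one sees by replacing each occurrence of $m$ by a fresh sample.

For an output $o$, put $d_y(r)=\pi(\mathbb 1\{Y=y\}P_\theta^Q(o\mid r))$ and $d=\sum_yd_y$. These variables are bounded. Their joint moments are expectations of continuous functions of the array, namely cell probabilities or densities of a Gaussian vector. That vector has diagonal covariance blocks $G_i+\sigma^2I$ and off-diagonal blocks $A_i^TA_j$, and its covariance is at least $\sigma^2I$. Hence $E[d\,g((d_y/d)_y)]$ is continuous in $\pi$.

Summing over $o$ gives $\mathcal L_Q+g(p)$. For $Q=\mathrm{id}$, integrate over $o$ and use the domination $Ed\le Ce^{-|o|^2/C}$. ∎

### A.2 Proof of Theorem 1(i)

**Step 1: reduction.** Take any sequence of finitely supported priors on labeled datasets, in any dimensions. Let $p^Q$ and $p^{Q'}$ be the posterior label laws from the two sketches in the theorem. We will prove, for every $\mathcal Y$ and $g$, that
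$$\liminf_{k\to\infty}\big[Eg(p^Q)-Eg(p^{Q'})\big]\ge0. \tag{6}$$

This suffices, by the classical minimax argument [6, 7]. Let $\mathcal Y$ be the set of subsets of $\{1,\dots,L\}$. The function $g_0(p)=\max_i\sum_{y\ni i}p_y$ is a uniform limit of smooth convex functions. Since the priors in (6) are arbitrary, for all large $k$ every finitely supported prior admits a rule $\mathcal A$ with
$$\Pr(\mathcal A\in Y)-\Pr(\mathcal A'\in Y)\ge Eg_0(p^Q)-Eg_0(p^{Q'})\ge-\epsilon .$$
For fixed $d$ and $k$, the rules form a convex weak-$*$ compact subset of an $L^\infty$ space. The left side is affine in the prior, and affine and continuous in $\mathcal A$. The minimax theorem [20] gives one rule that works for all these priors. Point priors then give the total variation bound.

**Step 2: interpolation.** Fix $\varepsilon>0$ with $(1+\varepsilon)(\kappa_n+\varepsilon)<\kappa$, and put $K=(1+\varepsilon)k$. Constants may now depend on $\varepsilon$. Let $\theta_0$ be the true state. Observe

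- a Poisson$(a)$ number of $Q$-measurements,
- a Poisson$(b)$ number of $Q'$-measurements,
- the side channel $Z_t=t\Psi(\theta_0)+W_t$.

Here $W$ is a standard Brownian motion on the span of the finitely many possible values of $\Psi$. Let $\pi$ be the posterior and let $\mathcal V(a,b,t)=Eg(p)$. This function is nondecreasing in each argument, with $\partial_a\mathcal V=E\mathcal L_Q$ and $\partial_b\mathcal V=E\mathcal L_{Q'}$.

Set
$$\bar v=\pi(\tilde Y\otimes\tilde\Psi),\quad\bar C=\pi(\tilde\theta\otimes\tilde\Psi),\quad\bar S=\pi(\tilde Y\otimes\tilde\theta\otimes\tilde\Psi),\quad\Gamma=\sum_y\langle v_y,\bar C\bar v_y\rangle .$$
The first block of $\Psi$ is $\beta\theta$. Hence $|v|\le C|\bar v|$, $c\le C|\bar C|$ and $|S|\le C|\bar S|$. Since $\Psi$ is bounded, $\|\bar C\|_{op}\le C\sqrt c$, so $|\Gamma|\le C\sqrt c\,|\bar v|^2$. As in Lemma A4, the functions $|\bar v|^2$, $|\bar S|^2$ and $\Gamma$ are continuous on $\mathcal P$.

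The filtering equation is $d\pi(f)=\langle\pi(\tilde f\tilde\Psi),d\hat W_t\rangle$, with $\hat W$ a Brownian motion. It gives $dv_y=\bar S_y\,d\hat W_t-\bar C\bar v_y\,dt$. Therefore
$$0\le\partial_t\mathcal V\le CE|\bar v|^2,\qquad\partial_tE|v|^2=E\big[|\bar S|^2-2\Gamma\big]. \tag{7}$$
Apply Lemma A1 conditionally on the $Q'$-measurements and $Z_t$. Since $\int_0^\infty\Pr(\mathrm{Poisson}(a)=j)\,da=1$, for every $b$ and $t$ we obtain
$$\int_0^\infty E\big[|\bar v|^2+|\bar C|^2\big]\,da\le C. \tag{8}$$

Choose $s\in[0,\varepsilon]$, $u\in[0,1]$ and $t\in[\sqrt K,2\sqrt K]$ independently and uniformly. Put $a=K(s+\kappa_nu)$ and $b=K(1-u)$. Let $N_k$ be $K$ times the law of the resulting posterior. By (7) and (8),
$$N_k(|\bar v|^2+c^2)\le C,\qquad N_k(|\bar S|^2-2\Gamma)=O(K^{-1/2}). \tag{9}$$

Write $\mathcal D=\kappa_n\mathcal L_Q-\mathcal L_{Q'}$. Integrating in $u$ gives
$$\begin{aligned}N_k(\mathcal D)&=E_{s,t}\big[\mathcal V(K(s+\kappa_n),0,t)-\mathcal V(Ks,K,t)\big]\\&\le\mathcal V(K(\kappa_n+\varepsilon),0,0)-\mathcal V(0,K,0)+O(K^{-1/2}).\end{aligned}$$
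To remove the side channel from the first term, we used (7), (8) and the average over $s$. By Poisson concentration, (6) follows once we prove
$$\liminf_kN_k(\mathcal D)\ge0. \tag{10}$$

**Step 3: invariance under tilting.** Let $N_k^\bullet$ be $K$ times the joint law of $(\pi,\theta_0)$. By Bayes' rule, $N_k^\bullet=N_k(d\pi)\,\pi(d\theta_0)$. We call $\theta_0$ the *root*. For a continuous function $f$ of the overlap, put
$$T_f(\pi,\theta_0)=(\pi^f,\theta_0),\qquad\pi^f(d\theta,dy)\propto e^{f(\rho(\theta_0,\theta))}\pi(d\theta,dy).$$
Fix a polynomial $f$. Uniformly in $|\lambda|\le\log^2K$ and measurable $0\le H\le1$,
$$N_k^\bullet(H\circ T_{\lambda f})=(1+o(1))N_k^\bullet(H)+o(1). \tag{11}$$

Indeed, $f(\rho(\theta_0,\theta))=f(0)+\langle\psi(\theta_0),\Psi(\theta)\rangle$ with $|\psi|\le C_f$. We may project $\psi$ onto the span on which $W$ lives. Replacing $Z_t$ by $Z_t+\lambda\psi(\theta_0)$ turns $\pi$ into $\pi^{\lambda f}$. Given $\theta_0$, this shift has density $e^{x\zeta-x^2/2}$, where $\zeta$ is standard normal and $|x|\le C_fK^{-1/4}\log^2K$. The density is $1+o(1)$ on $\{|\zeta|\le K^{1/8}\}$. The complement has probability $o(1/K)$ under both laws. This proves (11).

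**Step 4: overlap tails.** We claim that, for each $\eta>0$,
$$\lim_{\delta\to0}\limsup_kN_k(e_\eta\mathbb 1\{c\le\delta\})=0. \tag{12}$$
Let $f$ be a coordinate of the overlap or its negative. Given the root, regard $f$ as a function of $\theta$. Put $w=\pi(\tilde f>\eta)$ and $F(\lambda)=\log\pi(e^{\lambda\tilde f})$. Then $F(0)=F'(0)=0$ and $0\le F''(\lambda)\le c(\pi^{\lambda f})$.

Let $x\in[K^{-2},1/e]$ and $\Lambda=(2/\eta)\log(1/x)$. If $w\ge x$, then $F(\Lambda)\ge\log(1/x)\ge1$. By Cauchy-Schwarz, this forces
$$1\le\Lambda^3\int_0^\Lambda c(\pi^{\lambda f})^2\,d\lambda .$$
So (9) and (11) give $N_k^\bullet(w\ge x)\le C\Lambda^4$ for large $k$. On $\{c\le\delta\}$, Chebyshev's inequality gives $w\le\delta/\eta^2$. For small $\delta$ we conclude that
$$N_k^\bullet(w\mathbb 1\{c\le\delta\})\le K^{-1}+C_\eta\int_0^{\delta/\eta^2}\log^4(1/x)\,dx .$$
Summing over the finitely many choices of $f$ proves (12).

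**Step 5: the limit has two states.** Pass to a subsequence realizing the liminf in (10). By (9) and Lemma A4, we may also assume that $N_k$ converges vaguely on $\{c>0\}\subset\mathcal P$ to a measure $N$. It satisfies $N(c^2+|\bar v|^2)<\infty$. Put $N^\bullet=N(d\pi)\pi(d\theta_0)$.

We first pass (11) to the limit. A *rooted average* is the expectation, given $\theta_0$, of a continuous function of the array of $\theta_0$ and finitely many samples from $\pi$. We identify rooted pairs that have the same rooted averages.

Let $H$ be a continuous function of finitely many rooted averages that vanishes whenever $c$ is below some positive level. Polynomial approximation shows that $\int H\,\pi(d\theta_0)$ is continuous on $\mathcal P$. The function $H\circ T_f$ is of the same kind. This is because tilted averages are ratios of rooted averages with denominators bounded below, and $c(\pi^f)\le e^{2\|f\|_\infty}c(\pi)$.

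Hence (11) gives $N^\bullet(H\circ T_f)=N^\bullet(H)$ for polynomial $f$. Dominated convergence extends this to continuous $f$. Such functions $H$ determine the measure, so every $T_f$ preserves $N^\bullet$.

Let $\nu$ be the law of $\rho(\theta_0,\theta)$ under $\theta\sim\pi$, and let $\nu^f$ be its law under $\pi^f$. Call the root *active* if $\nu$ is not a point mass. If $c>0$, active roots have positive $\pi$-mass. Otherwise $G$ would be constant and $A_0^T(A-A_m)=0$ almost surely, giving $c=0$.

Let $\mathcal K$ be a finite union of closed rational boxes, and take $f=-\mathrm{dist}(\cdot,\mathcal K)$. On $\{0<\nu(\mathcal K)<1\}$, the mean $\nu^{jf}(f)$ is strictly increasing in $j\in\mathbb Z$. So this set is covered by the sets
$$\mathcal W_x=\{\nu(f)\le x<\nu^f(f)\},\qquad x\in\mathbb Q,$$
and each $\mathcal W_x$ has disjoint images under the maps $T_{jf}$. By invariance,
$$\int_{\mathcal W_x}\sum_{j\in\mathbb Z}c(\pi^{jf})^2\,dN^\bullet\le N(c^2)<\infty .$$
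Thus $c(\pi^{jf})\to0$ as $j\to\infty$, almost everywhere on $\{0<\nu(\mathcal K)<1\}$. But $\pi^{jf}$ converges in total variation to $\pi(\cdot\mid\rho\in\mathcal K)$. We conclude that, $N^\bullet$-almost everywhere and for every $\mathcal K$ with $0<\nu(\mathcal K)<1$, the state $\theta$ is constant given $\rho\in\mathcal K$.

If $\nu$ had three support points, a set $\mathcal K$ containing neighborhoods of two and missing the third would contradict this. So an active root sees exactly two overlap values, and each comes from a single state. Therefore $N$-almost every $\pi$ is carried by exactly two states.

**Step 6: the two states are nested.** Describe a rooted pair by $(\tau,w)$. Here $\tau=(\theta_a,\theta_b,p_a,p_b)$ is taken up to isometry, $\theta_a$ is the root, and $w$ is its mass. These data are measurable functions of the rooted averages. Let $\tau^*$ be $\tau$ with $a$ and $b$ exchanged. The measure $N^\bullet/w$ counts each choice of root once, so it is invariant under $(\tau,w)\mapsto(\tau^*,1-w)$.

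The map $T_{\lambda f}$ fixes $\tau$ and translates $\log\frac w{1-w}$ by $\lambda[f(\rho(\theta_a,\theta_a))-f(\rho(\theta_a,\theta_b))]$. For active $\tau$, the bracket is nonzero for some coordinate $f$. By invariance for all real $\lambda$, the log-odds carry Lebesgue measure. That is, on active $\tau$,
$$N^\bullet=\mathsf M(d\tau)\,\frac{dw}{w(1-w)}$$
for a $\sigma$-finite measure $\mathsf M$.

Let $\mathsf M^*$ be the image of $\mathsf M$ under $\tau\mapsto\tau^*$. On the set where both $\tau$ and $\tau^*$ are active, the exchange symmetry gives
$$\frac{\mathsf M(d\tau)\,dw}{w^2(1-w)}=\frac{\mathsf M^*(d\tau)\,dw}{w(1-w)^2}.$$
The two functions of $w$ are not proportional, so $\mathsf M$ vanishes on that set. Hence exactly one of the two states is active. Label it $a$. Inactivity of $b$ says that $\rho(\theta_b,\theta_a)=\rho(\theta_b,\theta_b)$, which is nestedness. We have proved that
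$$N=\mathsf M(d\tau)\,\frac{dw}{w^2(1-w)},\qquad\mathsf M\text{ carried by nested pairs}. \tag{13}$$

Since $N(|v|^2)<\infty$, the function $|p_a-p_b|^2|\theta_a-\theta_b|^2$ is $\mathsf M$-integrable. It bounds the right side of (5) up to a constant. By Lemma A3, $\mathcal L_Q$ and $\mathcal L_{Q'}$ are $N$-integrable and
$$N(\mathcal D)\ge0. \tag{14}$$

**Step 7: the second-order term.** For a two-state posterior, put $\Omega=|p_a-p_b|^2|\theta_a-\theta_b|^2|\Psi(\theta_a)-\Psi(\theta_b)|^2$. Then
$$|\bar S|^2=w^2(1-w)^2(1-2w)^2\,\Omega,\qquad\Gamma=w^3(1-w)^3\,\Omega .$$
Since $\int_0^1(1-w)(1-2w)^2dw=\frac16=2\int_0^1w(1-w)^2dw$, formula (13) gives $N(|\bar S|^2)=2N(\Gamma)<\infty$.

The bound $|\Gamma|\le C\sqrt c\,|\bar v|^2$ and (9) imply $N_k(\Gamma)\to N(\Gamma)$. The second part of (9) then gives $N_k(|\bar S|^2)\to N(|\bar S|^2)$. So none of this mass escapes to $c=0$:
$$\lim_{\delta\to0}\limsup_kN_k(|\bar S|^2\mathbb 1\{c\le\delta\})=0. \tag{15}$$

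**Step 8: conclusion.** Let $\chi_\delta\in[0,1]$ be a continuous function of $c$, equal to $0$ for $c\le\delta/2$ and to $1$ for $c\ge\delta$. By vague convergence and (14),
$$\lim_{\delta\to0}\lim_kN_k(\chi_\delta\mathcal D)=N(\mathcal D)\ge0 .$$
For the remainder, use $\mathcal F_{Q'}\le\kappa_n\mathcal F_Q$ and Lemma A2. On $\{c\le\delta\}$ with $\delta\le1$, we have $|v|^4+c^4\le C\delta(|v|^2+c^2)$. Hence (9), (12) and (15) give
$$\liminf_{\delta\to0}\liminf_kN_k((1-\chi_\delta)\mathcal D)\ge-C\gamma-C_\gamma\eta .$$
Letting $\eta\to0$ and then $\gamma\to0$ proves (10). ∎

### A.3 Proof of Theorem 1(ii)

Choose $\theta$ and $h$ with $I_{Q'}(\theta;h)>\kappa I_Q(\theta;h)$ and $A,\dot A\in\mathbb R^{2n\times n}$. The Fisher forms are continuous in $\theta$. Moving $\theta$ slightly towards $(0,I)$, we may therefore assume $G\succ A^TA$. For large $k$, both $(A_0,G_0)=\theta$ and $(A_1,G_1)=\theta+h/\sqrt k$ lie in $\Theta$.

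The Gaussian family is differentiable in quadratic mean. This property passes to any statistic, with the score replaced by its conditional expectation [8]. By local asymptotic normality, the equal-prior errors for testing these two states tend to
$$\Phi\big(-\tfrac12\sqrt{\kappa I_Q(\theta;h)}\big)\qquad\text{and}\qquad\Phi\big(-\tfrac12\sqrt{I_{Q'}(\theta;h)}\big),$$
from $\lfloor\kappa k\rfloor$ $Q$-measurements and $k$ $Q'$-measurements respectively. The first limit is strictly larger.

It remains to realize the states by datasets. Let $Y$ be a fair bit, and let $O\in\mathbb R^{D\times n}$ be an independent uniformly random orthonormal frame. Put
$$X^T=\begin{pmatrix}A_Y\\O\,(G_Y-A_Y^TA_Y)^{1/2}\end{pmatrix}.$$
Then $XX^T=G_Y$, so $X$ has unit rows.

Let $R_2$ consist of the last $D$ rows of $R$. Fix $k$ and let $D\to\infty$. Then $R_2^TR_2/D\to I$, so the conditional law of $O^TR_2$ given $R_2$ tends to that of a standard Gaussian matrix. Adding $\sigma\Xi$ upgrades this to convergence in total variation. Apart from the uninformative matrix $R_2$, the sketch thus approaches independent measurements of the state $(A_Y,G_Y)$. Taking $D$ large for each $k$ completes the proof. ∎

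### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1(i) to each vector of training labels. The bound holds for every $X$, so it can be averaged over any distribution.

For Corollary 2, apply Theorem 1(i) with $n=1$ to the optimal $Q'$-predictor. For squared loss, first round that predictor to a fine grid in $[-1,1]$.

Given $R$, a quantizer with finitely many levels produces finitely many codes. Every code of positive probability eventually occurs in the training sample. The 1-NN risk therefore tends to $E[2p(1-p)]$, where $p=\Pr(y=1\mid\text{sketch})$. This is twice the optimal squared risk for $y\in\{0,1\}$. ∎

### A.5 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For $n=1$, a state is a vector $A$ with $q=|A|^2\le1$. A unit displacement along $A$ changes $(\mu,s)$ at rate $(V,-\sqrt q/s)$. A unit displacement orthogonal to $A$ changes it at rate $(V',0)$, where $V'$ is an independent standard normal. So the Fisher form is diagonal in this decomposition, with entries $J_Q^\parallel$ and $J_Q^\perp$. At $q=0$, both equal $\mathrm{Var}(E[z\mid Q(z)])/\bar\sigma^4$. ∎

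*Proof of Theorem 2.* Put $f(u)=\phi(u)^2/(\Phi(u)\Phi(-u))$.

(i) Let the border be $\bar\sigma t$, and put $a=\sqrt q/\bar\sigma$ and $b=\sqrt{1-a^2}$. Up to factors independent of $t$, the functions $J^\perp$ and $J^\parallel$ equal
$$E\Big[f\Big(\frac{aV-t}b\Big)(V-at)^j\Big]$$
with $j=0$ and $j=2$ respectively. Put $\psi=f/\phi$. The substitution $V=at+bW$ turns this into a $t$-independent multiple of
$$\phi(t)\,E[\psi(aW-bt)W^j],\qquad W\sim N(0,1).$$

We have $\psi(u)=\lambda(u)+\lambda(-u)$, where $\lambda(u)=\phi(u)/\Phi(-u)$. This function satisfies $\lambda'=\lambda(\lambda-u)\in(0,1)$, since $1-\lambda'$ is the variance of a truncated normal. Hence
$$\lambda''=\lambda'(\lambda-u)+\lambda(\lambda'-1)\le\lambda-u ,$$
and so $\psi''\le\psi$. Comparison with the equation $y''=y$ gives $\psi(x+h)+\psi(x-h)\le2\psi(x)\cosh h$. Symmetrize in $W$ and use $\phi(t)\cosh(bt)\le\phi(0)$. Both functions are then maximal at $t=0$, for every $q$.

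(ii) We have $J_Q^\perp(1)=\sigma^{-2}E\big[E[\xi\mid V,Q(V+\sigma\xi)]^2\big]$, with $\xi$ an independent standard normal. Suppose the borders converge to distinct limits $t_i$ as $\sigma\to0$. Write $V$ as its nearest border plus $\sigma u$. Given $V$, the mean of the squared term tends to $f(u)$ and is at most $Ce^{-u^2/4}$. Dominated convergence gives
$$\sigma J_Q^\perp(1)\to\Big(\int f\Big)\sum_i\phi(t_i). \tag{16}$$

By Proposition 1 at $q=0$, a universally optimal quantizer must minimize the distortion. For a Gaussian source, the minimizer is unique [21]. It is the Lloyd-Max quantizer, with borders $\bar\sigma t_i$. When $M\ge3$, some $t_i$ is nonzero, so $\sum_i\phi(t_i/2)>\sum_i\phi(t_i)$. By (16), halving the borders strictly increases $J^\perp(1)$ for small $\sigma$.

(iii) The square $[-u,u]^2$ contains the disc of radius $u$. This gives $4\Phi(u)\Phi(-u)\le e^{-u^2/2}$, and hence $f(u)\ge\frac2\pi e^{-u^2/2}$. With $u=\sqrt q\,V/s$,
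$$J^\perp_{\rm sign}=\frac{Ef(u)}{s^2}\ge\frac2{\pi s\bar\sigma},\qquad J^\parallel_{\rm sign}=\frac{\bar\sigma^4E[V^2f(u)]}{s^6}\ge\frac{2\bar\sigma}{\pi s^3}.$$
For full precision, $J^\perp_{\rm id}=s^{-2}$ and $J^\parallel_{\rm id}=(s^2+2q)s^{-4}$. Both ratios are therefore at most
$$\frac\pi2\cdot\frac{s^2+2q}{s\bar\sigma}\le\frac\pi2+\frac\pi\sigma .$$
At $q=0$ the ratio equals $\pi/2$. At $q=1$, (16) shows that it is at least a constant times $1/\sigma$ for small $\sigma$. ∎
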